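# THE SAMPLE COMPLEXITY OF SHARED NASH POLICIES IN SYMMETRIC MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the agents of a Markov game are interchangeable, one shared table can represent an equilibrium and certify its Nash gap. This does not say how much of the game must be sampled to find that table. The natural guess is one transition row per orbit of state–action pairs. We show that this guess is too large, and we determine the correct exponent of the number of agents $N$. With local states $\mathcal C$ and actions $\mathcal B$, a shared stationary approximate equilibrium of a general-sum game costs $N^{|\mathcal C|(|\mathcal B|+1)/2-1+o(1)}$ generative-model queries. This is the geometric mean of the numbers of state orbits and pair orbits. In a Markov potential game the cost is $N^{|\mathcal C|-1+o(1)}$, so the actions leave the exponent altogether; the earlier pooled bound was exponential in $N$. Both exponents are optimal among algorithms with polynomial dependence on the accuracy. The upper bounds extend to other symmetry groups, and a group of order $N$ can save a factor exponential in $N$. The general-sum lower bound also shows that a faithful reduction can make learning harder: on one family of games, tying the agents multiplies the query cost by at least $\sqrt N$, up to logarithms.

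## 1 INTRODUCTION

Finding an approximate Nash equilibrium of an unknown $N$-agent game takes exponentially many queries, even with a single state (Babichenko, 2016; Rubinstein, 2016). Symmetry among the agents is a common way around this barrier. Anonymous (2027) proves that the resulting reduction is faithful: a shared policy, which reads an agent's own state and the multiset of the others, has the same Nash gap against reduced deviations as against arbitrary ones. For Markov potential games, that paper then pools samples across the set $\mathcal Y$ of orbits of state–action pairs. There are $\Theta(N^{|\mathcal C||\mathcal B|-1})$ such orbits, but its estimator spends order $|\mathcal C|^N$ samples on each. It leaves open whether a per-row budget logarithmic in the support survives pooling. Behind this lies a larger question: how many samples does a symmetric game require, under the best possible algorithm?

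We give two algorithms, and both use polynomially fewer than $|\mathcal Y|$ queries (Section 3). Write $\overline{\mathcal S}$ for the set of state orbits. In general-sum games, independent randomization blurs the action counts at scale $\sqrt N$, and about $\sqrt{|\overline{\mathcal S}||\mathcal Y|}$ queries suffice (Section 3.1). In potential games, a coarse-to-fine policy iteration confines the search at each state to a shrinking neighborhood and spends only $e^{O(\sqrt{\log N})}$ queries per state orbit (Section 3.2). It needs no knowledge of the potential, no bound on its range and no visitation assumption. Neither algorithm assumes that the game varies continuously with the counts.

We then prove that both exponents are optimal (Section 4). The general-sum lower bound is the main technical result, and it cannot be obtained by placing a hard one-shot game at each state. Indeed, a shared policy that may depend on time can be learned with a factor $\sqrt N$ fewer queries (Section 3.3). Our construction uses the mixed action of the population as an address into a table hidden in the transition kernel. Stationarity forces the answers to these lookups to solve a fixed-point problem that requires reading a constant fraction of the table. The same construction shows that tying agents together has a statistical price that no algorithm avoids (Section 4.3).

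### 1.1 Related Work

To our knowledge, the optimal dependence on $N$ was not known for either class of symmetric Markov games studied here.

**Model-based bounds pay for every row.** The closest result is Corollary 2 of Anonymous (2027), whose pointed orbits and best-response reduction we use throughout. Subramanian et al. (2021) state logarithmic per-row budgets for general-sum games. Even after pooling, such a bound costs at least $|\mathcal Y|$. The joint action count can be avoided for nonstationary coarse correlated equilibria (Song et al., 2022; Li et al., 2022). Mean-field methods remove the dependence on $N$ under Lipschitz and monotonicity conditions, up to an approximation bias (Yardim & He, 2025). In potential games, Alatur et al. (2024) obtain an iteration bound with $\sqrt N$ dependence, given exact policy evaluation.

**Earlier hardness results concern other settings.** Goldberg & Turchetta (2017) study payoff queries in one-shot anonymous games. They relate exact pure equilibria of symmetric teams to local search on grids, and they use smoothing by randomization, as do Cheng et al. (2017). Daskalakis et al. (2023) and Jin et al. (2023) prove that stationary equilibria are computationally hard by using states as gates of a circuit. We also use states as gates, but ours query hidden tables and are operated by identical agents with a fixed number of actions.

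**Several tools come from other areas.** Our reuse of samples is the multiplicative-weights mechanism of Hardt & Rothblum (2010), analyzed by counting transcripts as in Dwork et al. (2015). The potential-game algorithm draws on the variational principle of Ekeland (1974), on trapping methods in fixed dimension (Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023), and on variance reduction (Sidford et al., 2018). Here the dimension grows with the number of states, and the trap must hold at all of them at once. The lower bound adapts path embeddings (Hirsch et al., 1989; Göös & Rubinstein, 2018), averaging over shifted copies (Daskalakis et al., 2009; Chen et al., 2009), and comparison by fingerprints (Nisan, 1993; Naor & Naor, 1993).

## 2 PRELIMINARIES

A Markov game has agents $[N]$ with $N\ge2$, finite states $\mathcal S$, a common action set $\mathcal B=\{0,\dots,|\mathcal B|-1\}$, a kernel $P$, rewards $r^i(s,a)\in[0,1]$ and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. With $V^i_\pi$ the expected discounted reward and $\mu$ an initial distribution,
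$$\mathrm{NashGap}_\mu(\pi)=\max_i\sup_{\tilde\pi^i}\big\{V^i_{\tilde\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big\},\qquad \mathrm{NashGap}_*(\pi)=\max_\mu\mathrm{NashGap}_\mu(\pi).$$
Deviations are unrestricted. The game is a *Markov potential game* (MPG) if there is a function $\phi(s,a)$ whose discounted total $\Phi_\pi(s)$ has the following property: for each $i$ and $s$, over stationary product policies, $V^i_\pi(s)-\Phi_\pi(s)$ does not depend on $\pi^i$. A *query* names $(s,a)$ and returns the rewards and an independent draw from $P(\cdot|s,a)$.

**Definition 1.** Let a finite group $\Gamma$ act on agents and states, and on joint actions by $(ga)^{gi}=a^i$. The game is *$\Gamma$-symmetric* if, for all $g,i,s,s',a$,
$$P(gs'|gs,ga)=P(s'|s,a),\qquad r^{gi}(gs,ga)=r^i(s,a).$$

The learner knows the group action. Let $\overline{\mathcal S}=\mathcal S/\Gamma$, let $\mathcal Z=([N]\times\mathcal S)/\Gamma$ be the set of pointed orbits, and let $z^i(s)$ be the orbit of $(i,s)$. For $s\in\bar s$, put $\mathcal Z(\bar s)=\{z^i(s):i\in[N]\}$ and $n_z=|\{i:z^i(s)=z\}|$. Neither depends on the choice of $s$.

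A *rule* at $\bar s$ is an element $x$ of $X(\bar s)=\prod_{z\in\mathcal Z(\bar s)}\Delta(\mathcal B)$; under it, agent $i$ draws independently from $x_{z^i(s)}$. A *shared policy* $\psi$ assigns a rule $\psi(\bar s)$ to each orbit. It is stationary unless we say otherwise. Set
$$k=\max_{\bar s}|\mathcal Z(\bar s)|,\qquad d=k(|\mathcal B|-1),\qquad \Lambda=\epsilon^{-1}\log(2N|\overline{\mathcal S}|/\delta),$$
where $\epsilon,\delta\in(0,1/2)$ are the accuracy and the failure probability. Thus $k$ is the largest number of orbits that the stabilizer of a state has on the agents. **Implicit constants, including those in exponents, depend only on $k$, $|\mathcal B|$ and $\gamma$.**

In the *canonical model*, $\mathcal S=\mathcal C^N$ and $\Gamma=\mathrm S_N$ permutes coordinates. For $N\ge|\mathcal C|$,
$$k=|\mathcal C|,\qquad |\overline{\mathcal S}|=\Theta(N^{k-1}),\qquad |\mathcal Y|=\Theta(|\overline{\mathcal S}|N^d).$$

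## 3 LEARNING SHARED POLICIES

A pooled estimator samples one row per orbit of pure joint actions. We instead sample rows indexed by rules, which form a $d$-dimensional family at each state orbit. The three results of this section differ in how much of that family they visit.

### 3.1 General-Sum Games

**Theorem 1** (Proof in Appendix B)**.** *In any $\Gamma$-symmetric game, $|\overline{\mathcal S}|\,N^{d/2}\Lambda^{O(1)}$ nonadaptive queries suffice to find, with probability at least $1-\delta$, a shared policy with $\mathrm{NashGap}_*\le\epsilon$.*

*Proof idea.* Rules within Hellinger distance $\eta/\sqrt N$ induce joint actions within total variation $\eta$. A net of about $N^{d/2}$ rules therefore describes each state. An equilibrium of the estimated model depends on the samples, so we test its value function against each row and correct the rows that fail. Each row is corrected only a few times, which allows its samples to be reused.

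In the canonical model the bound is $\sqrt{|\overline{\mathcal S}||\mathcal Y|}\,\Lambda^{O(1)}$. The saving from symmetry can also far exceed the order of the group. Suppose a cyclic group of order $N$ rotates the agents and fixes every state. At least $|\mathcal S||\mathcal B|^N/N$ row orbits remain, yet $k=1$ and $|\mathcal S|N^{(|\mathcal B|-1)/2}\Lambda^{O(1)}$ queries suffice. The theorem bounds queries only, since its algorithm solves fixed-point problems.

### 3.2 Markov Potential Games

A potential can have range of order $N$. Improvement by one agent at a time may then take order $N$ steps at a single state. The next theorem avoids every polynomial factor of this kind.

**Theorem 2** (Proof in Appendix C)**.** *In any $\Gamma$-symmetric MPG, $|\overline{\mathcal S}|\,e^{O(\sqrt{\log N})}\Lambda^{O(1)}$ queries suffice to find, with probability at least $1-\delta$, a shared policy with $\mathrm{NashGap}_*\le\epsilon$. The algorithm does not use $\phi$. Given orbit representatives and the maps $z^i$, it performs $\mathrm{poly}(N,|\overline{\mathcal S}|,\Lambda)$ arithmetic operations.*

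*Proof idea.* Measure a change of rule by the number of agents whose actions it moves. Suppose no change of size $r$ has potential advantage above $\alpha(\rho+r)$. We run policy iteration, accepting only changes that gain at least $2H\alpha$ per unit of size. These gains accumulate faster than the assumed bound allows, so no state ever moves farther than $\rho$. A small net of that neighborhood therefore supplies all candidate rules. At termination the same kind of bound holds with a much smaller $\rho$, while $\alpha$ grows by a constant factor. About $\sqrt{\log N}$ phases reach the scale of a single agent.

### 3.3 Time-Dependent Sharing

If the shared table may change with time, backward induction separates the states. Each then poses a $d$-dimensional fixed-point problem, which can be solved without visiting the whole net.

**Proposition 1** (Proof in Appendix B)**.** *Let $d\ge2$ and $T_0=\lceil H\log(2H/\epsilon)\rceil$. In any $\Gamma$-symmetric game, $|\overline{\mathcal S}|\,N^{(d-1)/2}\Lambda^{O(1)}$ queries suffice to find shared tables $\psi_0,\dots,\psi_{T_0-1}$ with the following property. With probability at least $1-\delta$, playing $\psi_t$ at time $t<T_0$ and arbitrarily afterwards has $\mathrm{NashGap}_*\le\epsilon$.*

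## 4 FROM UPPER BOUNDS TO OPTIMAL EXPONENTS

In this section we use the canonical model, with $|\mathcal C|,|\mathcal B|\ge2$ and $\gamma\in(0,1)$ fixed and $N$ sufficiently large. Algorithms may be randomized, adaptive and computationally unbounded. They must succeed with probability at least $2/3$ on every game in the class.

### 4.1 General-Sum Games

**Theorem 3** (Proof in Appendices D and E)**.** *There is a constant $c$ such that finding a shared policy with $\mathrm{NashGap}_\mu\le(\log N)^{-c}$ requires at least*
$$|\overline{\mathcal S}|\,N^{d/2}(\log N)^{-c}$$
*queries. This holds even when the rewards and $\mu$ are known and $\mu$ is exchangeable.*

*Proof idea.* The action frequencies at a state reliably distinguish about $N^{d/2}$ cells, and we store one hidden bit in each. The bit in the occupied cell determines how much more local state $1$ is worth than local state $0$. An agent's action also changes its chance of holding local state $1$ at other orbits. Value differences at those orbits therefore steer the population toward a chosen cell, and each orbit becomes a lookup gate. Polylogarithmically many gates encode the search for the end of a hidden path on about $N^{d/2}$ vertices. The state space has room for nearly $|\overline{\mathcal S}|$ independent paths, and an equilibrium reveals the ends of half of them.

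### 4.2 Markov Potential Games

**Proposition 2** (Proof in Appendix F)**.** *For $\epsilon<\gamma/(32|\mathcal C|)$, finding any policy with $\mathrm{NashGap}_\mu\le\epsilon$ in an MPG requires $\Omega(|\overline{\mathcal S}|)$ queries, even when the rewards, $\phi$ and $\mu$ are known.*

Theorems 1–3 and Proposition 2 give the main conclusion.

**Corollary 1.** *Call $a$ achievable if a shared $\epsilon$-Nash policy can be found with $N^a\,\mathrm{poly}(1/\epsilon)$ queries. The infimum of the achievable exponents is*
$$\frac{|\mathcal C|(|\mathcal B|+1)}2-1\quad\text{for general-sum games},\qquad |\mathcal C|-1\quad\text{for MPGs}.$$

For example, with three local states and five actions there are $\Theta(N^{14})$ pair orbits, while the two optimal exponents are $8$ and $2$.

### 4.3 The Price of Tying

Anonymous (2027) identifies a price of tying in the convergence bound of one gradient method. The gap between Theorem 3 and Proposition 1 yields a price that applies to every method.

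**Corollary 2** (Proof in Appendix F)**.** *There is a family of permutation-symmetric games, with $N+O(\log\log N)$ agents and fixed local state and action sets, on which the following holds for a known $\mu$ and $\epsilon=1/\mathrm{polylog}\,N$. Finding a shared stationary $\epsilon$-Nash policy takes at least $\sqrt N/\mathrm{polylog}\,N$ times as many queries as finding an unrestricted stationary one.*

The reason is that agent identities can serve as a clock, and sharing erases it.

## 5 CONCLUSION

The number of pair orbits measures the size of a symmetric game, but it overstates the cost of learning an equilibrium. For general-sum games the action part of the exponent is halved, and for potential games it disappears. These exponents are optimal. We have not optimized the dependence on $\epsilon$ or $H$. The general-sum lower bound uses inverse-polylogarithmic accuracy, and we leave open whether it persists at constant accuracy. We also leave open whether the factor $e^{O(\sqrt{\log N})}$ in Theorem 2 can be made polylogarithmic.

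---

The appendices prove the upper bounds first and the lower bounds second.

- **Estimation.** Appendix A defines the sampled rows and shows how to reuse their samples.
- **Upper bounds.** Appendix B proves Theorem 1 and Proposition 1. Appendix C proves Theorem 2.
- **General-sum lower bound.** Appendix D encodes a hidden path in a network of lookup gates. Appendix E realizes the network as a game and proves Theorem 3.
- **Remaining results.** Appendix F proves Proposition 2 and Corollary 2.

## A ROWS AND SAMPLE REUSE

For $z\in\mathcal Z(\bar s)$, $x\in X(\bar s)$ and $b\in\mathcal B$, define the *row* $q_{z,x,b}$, a distribution on $\Omega=\{0,1\}\times\mathcal Z$, as follows. Take $(i,s)\in z$. Agent $i$ plays $b$ and the others follow $x$. Record a Bernoulli variable of mean $r^i(s,a)$ and the next pointed orbit $z^i(s')$. By symmetry, the law does not depend on the representative $(i,s)$. One sample costs one query. For $V:\mathcal Z\to\mathbb R$, write
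$$q[V]=\mathbb E_{(e,z')\sim q}[e+\gamma V(z')].$$

A shared policy $\psi$ defines an MDP on $\mathcal Z$ with rows $q_{z,\psi(\bar s),b}$. Let $V_\psi$ and $Q_\psi$ be the value and action value of $\psi$ in this MDP, and let $V^*_\psi$ be its optimal value. Composed with $z^i$, these functions solve the Bellman equations of agent $i$ against $\psi^{-i}$. Hence that agent's value is $V_\psi(z^i(s))$ and its unrestricted best-response value is $V^*_\psi(z^i(s))$. This is the reduction of Anonymous (2027).

With $\mathrm{reg}_\psi(z)=\max_bQ_\psi(z,b)-V_\psi(z)$, the standard MDP bounds give
$$\mathrm{reg}_\psi(z)\le V^*_\psi(z)-V_\psi(z)\le H\max_{z'}\mathrm{reg}_\psi(z').\tag{1}$$

**Lemma A.1** (Reusable samples)**.** *Let $q$ be an unknown distribution on $\Omega$, and let $\eta\in(0,1)$. From $O(\eta^{-4}\log|\Omega|\log(2T/\delta))$ samples one can maintain a public distribution $\hat q$ and process $T$ adaptively chosen tests $f:\Omega\to[0,1]$. Each test is accepted or rejected, and only rejections change $\hat q$. With probability at least $1-\delta$, there are at most $K=\lfloor2\eta^{-2}\log|\Omega|\rfloor$ rejections, and every accepted test satisfies $|\hat qf-qf|\le\eta$.*

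*Proof.* Let $\tilde q$ be the empirical distribution, which is kept hidden. Start with $\hat q$ uniform. Accept if $|\hat qf-\tilde qf|\le3\eta/4$. Otherwise multiply $\hat q$ by $e^{\pm2\eta f}$, using the sign of $\tilde qf-\hat qf$, and normalize.

Fix the randomness of whoever chooses the tests. Each test is then a function of the earlier verdicts, which lie in $\{\text{accept},+,-\}$. At most $T(2T+1)^K$ verdict sequences of length less than $T$ contain at most $K$ rejections. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every test following such a sequence satisfies $|\tilde qf-qf|\le\eta/4$.

On this event, an accepted test of this kind has error at most $\eta$. A rejected one has error greater than $\eta/2$ in the indicated direction. By Hoeffding's lemma, its update lowers $\mathrm{KL}(q\|\hat q)$ by at least
$$2\eta\cdot\eta/2-(2\eta)^2/8=\eta^2/2.$$
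The divergence starts at no more than $\log|\Omega|$, so a $(K+1)$st rejection cannot occur. □

Resubmitting a test until it is accepted evaluates $qf$ to accuracy $\eta$. The lemma also applies to many adaptively chosen rows. Give each row an independent sampling seed, and condition on all the other seeds. The identity of the row is then fixed before it is sampled, and the rest of the algorithm is a chooser of tests. A union bound over rows changes only the logarithm. Every algorithm below is stopped if it exceeds its stated budget.

## B GENERAL-SUM UPPER BOUNDS

Total variation is at most $\|\sqrt p-\sqrt{p'}\|_2$, and the square of this distance is subadditive over products. Therefore
$$\mathrm{TV}(q_{z,x,b},q_{z,y,b})\le\sqrt N\,D(x,y),\qquad D(x,y):=\max_{z'\in\mathcal Z(\bar s)}\|\sqrt{x_{z'}}-\sqrt{y_{z'}}\|_2.\tag{2}$$

*Proof of Theorem 1.* Put $\eta=\epsilon/(4H^2)$. Square roots of distributions on $\mathcal B$ lie on a sphere of dimension $|\mathcal B|-1$. So $X(\bar s)$ is covered by $O((\sqrt N/\eta)^d)$ open $D$-balls of radius $\eta/\sqrt N$. Let $y$ range over their centers, and let $(w_y)$ be a continuous partition of unity subordinate to them. Apply Lemma A.1 to every row $q_{z,y,b}$, and set
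$$\hat q_{z,x,b}=\sum_yw_y(x)\,\hat q_{z,y,b}.$$

For a shared policy $\psi$, consider the MDP on $\mathcal Z$ with rows $\hat q_{z,\psi(\bar s),b}$. Its optimal action values are continuous in $\psi$. The policies supported on its greedy actions therefore form a correspondence with nonempty convex values and a closed graph. By Kakutani's theorem, some $\psi$ is optimal in its own estimated MDP. Let $\hat V\in[0,H]^{\mathcal Z}$ be its value there.

Submit the test $f(e,z')=(e+\gamma\hat V(z'))/H$ to every sampled row. If any row rejects, recompute $\psi$ and repeat. With $R$ sampled rows there are at most $RK+1$ rounds, so each row needs $\Lambda^{O(1)}$ samples. All samples can be drawn in advance.

In the final round every row accepts. Together with (2), this gives
$$\big|\hat q_{z,\psi(\bar s),b}[\hat V]-q_{z,\psi(\bar s),b}[\hat V]\big|\le2\eta H\quad\text{for all }z,b.$$
Thus $\hat V$ satisfies both the true evaluation equation and the true optimality equation up to $2\eta H$. By contraction, $V_\psi$ and $V_\psi^*$ are each within $2\eta H^2$ of $\hat V$. The gap is at most $4\eta H^2=\epsilon$. □

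*Proof of Proposition 1.* We use the following theorem of Chen & Deng (2008). For fixed $d\ge2$ and an $L$-Lipschitz map $F:[0,1]^d\to[0,1]^d$ with $L\ge1$, a point with $\|F(y)-y\|_\infty\le\eta$ can be found using $O((L/\eta)^{d-1})$ evaluations.

Let $\eta$ be a small constant multiple of $\epsilon$. Work backward from $V_{T_0}=0$. Fix $V=V_{t+1}\in[0,H]^{\mathcal Z}$ and an orbit $\bar s$. Embed $X(\bar s)$ in $[0,1]^d$ by deleting the probability of action $0$ and padding with zeros. For $y$ in the cube, let $x(y)$ be its Euclidean projection onto $X(\bar s)$, mixed with the uniform rule with weight $\eta$. Define $F(y)\in X(\bar s)$ by
$$F(y)_z(b)\propto\exp\big(q_{z,x(y),b}[V]/\eta\big).$$
Every probability in $x(y)$ is at least $\eta/|\mathcal B|$. By (2), $F$ is therefore $\sqrt N\eta^{-O(1)}$-Lipschitz.

Take a grid of mesh $h=\eta^{O(1)}/\sqrt N$ such that $F$ varies by at most $\eta$ on each cell. At each vertex, $\Lambda^{O(1)}$ fresh samples give an estimate of $F$ in $X(\bar s)$ with error at most $\eta$, simultaneously over all vertices. The multilinear interpolant of these estimates is $O(1/h)$-Lipschitz and within $2\eta$ of $F$. Apply the cited theorem to the interpolant, drawing each estimate only when it is first needed. This costs $N^{(d-1)/2}\Lambda^{O(1)}$ queries and returns $y$ with $\|F(y)-y\|_\infty\le3\eta$.

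It follows that $x(y)$ is within $O(\eta)$ of $F(y)$. A softmax at temperature $\eta$ loses at most $\eta\log|\mathcal B|$ against the best action. Hence $\psi_t(\bar s):=x(y)$ has one-step regret $O(\eta)$ at every $z\in\mathcal Z(\bar s)$, given the continuation $V$. Let $V_t(z)\in[0,H]$ estimate its one-step value to within $\eta$.

By backward induction, the value and the best-response value in the game truncated at $T_0$ are both within $O(\eta H)$ of $V_t$. The tail adds at most $\gamma^{T_0}H\le\epsilon/2$ to the gap. □

## C COARSE-TO-FINE POLICY ITERATION

Every translate of $\phi$ by $\Gamma$ is again a potential, and so is their average (Anonymous, 2027, Lemma C.1). We may therefore take $\phi$ invariant. Then $\Phi_\psi$ is the value of $\psi$ in an MDP with states $\bar s$ and actions $x\in X(\bar s)$. Denote its reward and kernel by $\phi(\bar s,x)$ and $P_{\bar s,x}$, and define
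$$A_\psi(\bar s,x)=\phi(\bar s,x)+\gamma P_{\bar s,x}\Phi_\psi-\Phi_\psi(\bar s),\qquad \|x-x'\|=\sum_{z\in\mathcal Z(\bar s)}n_z\|x_z-x'_z\|_1\le2N.$$
The performance-difference identity reads
$$\Phi_{\psi'}(\bar s)-\Phi_\psi(\bar s)=\mathbb E_{\psi'}\Big[\sum_{t\ge0}\gamma^tA_\psi(\bar s_t,\psi'(\bar s_t))\,\Big|\,\bar s_0=\bar s\Big].\tag{3}$$
Let $\psi[\bar s\to x]$ change only the rule at $\bar s$. Let $\tau_\psi(\bar s)\in[1,H]$ be the expected discounted number of visits to $\bar s$, starting there. Then (3) gives
$$g_\psi(\bar s,x):=\Phi_{\psi[\bar s\to x]}(\bar s)-\Phi_\psi(\bar s)=\tau_{\psi[\bar s\to x]}(\bar s)\,A_\psi(\bar s,x).\tag{4}$$

**Lemma C.1** (Potential differences from individual values)**.** *For $\psi_t=\psi[\bar s\to(1-t)x+tx']$,*
$$\frac{\mathrm d}{\mathrm dt}\Phi_{\psi_t}(\bar s)=\tau_{\psi_t}(\bar s)\sum_{z\in\mathcal Z(\bar s)}n_z\big\langle x'_z-x_z,\,Q_{\psi_t}(z,\cdot)\big\rangle.\tag{5}$$
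*Consequently $g_\psi(\bar s,\cdot)$ is $H^2$-Lipschitz, and $|A_\psi(\bar s,x)|\le H^2\|x-\psi(\bar s)\|$.*

*Proof.* By the chain rule, the derivative is a sum of one term per agent. By the potential property, agent $i$'s term is the derivative of its own value. The policy-gradient identity expresses this as the sum, over $s'\in\bar s$, of the discounted visitation of $s'$ times $\langle x'_z-x_z,Q_{\psi_t}(z,\cdot)\rangle$, where $z=z^i(s')$. Summing over $i$ and then over $s'$ gives (5). The consequences follow from $Q\in[0,H]$, $\tau\in[1,H]$ and (4). □

Call $\psi$ *$(\alpha,\rho)$-stable* if $A_\psi(\bar s,x)\le\alpha(\rho+\|x-\psi(\bar s)\|)$ for all $\bar s$ and $x$. By Lemma C.1, every shared policy is $(\alpha,2NH^2/\alpha)$-stable.

**Lemma C.2** (Stability bounds the gap)**.** *If $\psi$ is $(\alpha,\rho)$-stable with $0<\rho\le1$, then $\mathrm{NashGap}_*(\psi)\le3H^2\alpha+2H^3\rho$.*

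*Proof.* Fix $z\in\mathcal Z(\bar s)$, and let $b$ maximize $Q_\psi(z,\cdot)$. Obtain $x'$ from $x=\psi(\bar s)$ by mixing $x_z$ with the point mass at $b$, with weight $\rho/n_z$. Then $\|x'-x\|\le2\rho$.

Along the segment from $x$ to $x'$, the law of the joint action changes by at most $\rho$ in total variation at each step. Action values therefore change by at most $H^2\rho$. If $\mathrm{reg}_\psi(z)>2H^2\rho$, then (5), (4) and stability give
$$\rho\big(\mathrm{reg}_\psi(z)-2H^2\rho\big)\le g_\psi(\bar s,x')\le3H\alpha\rho.$$
In either case $\mathrm{reg}_\psi(z)\le3H\alpha+2H^2\rho$. Apply (1). □

**Lemma C.3** (Refinement)**.** *Let $\alpha\le1$ and $F\ge2$. Given an $(\alpha,\rho)$-stable policy $\psi^0$, one can find a $(6H^2\alpha,\rho/F)$-stable policy with probability at least $1-\delta$, using $|\overline{\mathcal S}|\big(F\alpha^{-1}\log(2|\overline{\mathcal S}|/\delta)\big)^{O(1)}$ queries.*

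*Proof.* Put $\beta=2H\alpha$ and $\theta=\alpha\rho/F$. At each $\bar s$, choose a finite set of rules that contains $\psi^0(\bar s)$ and covers the ball of radius $2\rho$ around it to within $\theta/H^2$. A grid gives such a net with $O((F/\alpha)^d)$ points, all at distance $O(\rho)$ from $\psi^0(\bar s)$.

Start from $\psi=\psi^0$ and repeat the following. Estimate $A_\psi$ at every net point to within $\theta$. If some estimate satisfies
$$\hat A_\psi(\bar s,x)\ge\beta\|x-\psi(\bar s)\|+2\theta,$$
replace $\psi$ by $\psi[\bar s\to x]$. Otherwise stop. Step 3 supplies the estimates.

**Step 1: the iterates stay near $\psi^0$.** By (3) and (4), a switch lowers $\Phi_\psi$ nowhere. It raises $\Phi_\psi(\bar s)$ by at least $\beta\|x-\psi(\bar s)\|+\theta$. Write $E=\Phi_\psi-\Phi_{\psi^0}$. The triangle inequality gives, at all times,
$$E(\bar s)\ge\beta\|\psi(\bar s)-\psi^0(\bar s)\|+\theta\cdot\#\{\text{switches at }\bar s\}.$$
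Let $r=\max_{\bar s}\|\psi(\bar s)-\psi^0(\bar s)\|$. Stability and (3) give $E\le H\alpha(\rho+r)$ everywhere. At an orbit attaining $r$, we obtain $2H\alpha r\le H\alpha(\rho+r)$. Hence
$$r\le\rho,\qquad0\le E\le2H\alpha\rho,\tag{6}$$
and each orbit switches at most $2HF$ times.

**Step 2: the final policy is stable.** At termination, every net point $x'$ satisfies $A_\psi(\bar s,x')\le\beta\|x'-\psi(\bar s)\|+3\theta$. Fix any rule $x$ with $A_\psi(\bar s,x)>0$, and put $\ell=\|x-\psi(\bar s)\|$.

If $x$ lies in the ball, take a net point $x'$ within $\theta/H^2$ of it. By (4) and Lemma C.1,
$$A_\psi(\bar s,x)\le g_\psi(\bar s,x)\le g_\psi(\bar s,x')+\theta\le H\big(\beta\ell+\beta\theta/H^2+3\theta\big)+\theta\le6H^2\alpha(\ell+\rho/F).$$

If $x$ lies outside the ball, (6) gives $\ell>\rho$ and $\|x-\psi^0(\bar s)\|\le2\ell$. By the definition of the advantage,
$$A_\psi(\bar s,x)=A_{\psi^0}(\bar s,x)+\gamma P_{\bar s,x}E-E(\bar s).\tag{7}$$
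The right side is at most $\alpha(\rho+2\ell)+2H\alpha\rho\le6H^2\alpha\ell$.

**Step 3: the estimates.** To *open* a rule $x$ at $\bar s$, apply Lemma A.1 with accuracy $\eta$ to its at most $k|\mathcal B|$ rows. This also lets us evaluate expectations under $P_{\bar s,x}$: fix $z\in\mathcal Z(\bar s)$, mix its rows with weights $x_z(b)$, and project the next pointed orbit to its state orbit.

For a policy made of open rules and a reward bounded by $R$, $O(\log(1/\eta))$ sweeps of value iteration compute its value to within $O(R\eta)$. In particular, we can compute its functions $Q$ and $\tau$ to within $O(\eta)$.

Open all net points. For each net point $x$ at $\bar s$, the number $g_{\psi^0}(\bar s,x)$ is the integral of (5) along the segment from $\psi^0(\bar s)$ to $x$. The integrand is $O(\rho)$. Draw $O(\eta^{-2}\log(|\overline{\mathcal S}|F/(\alpha\delta)))$ independent uniform points on the segment, open their rules, and average the computed integrands. By Hoeffding's inequality and a union bound, this gives every $g_{\psi^0}(\bar s,x)$ to within $O(\eta\rho)$. Dividing by $\tau$ gives $A_{\psi^0}(\bar s,x)$ to the same order. We do this once, before the loop.

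During the loop, (3) shows that $E$ is the value of $\psi$ for the reward $A_{\psi^0}$, which is $O(\rho)$ on the nets. Value iteration and (7) therefore give $A_\psi$ to within $O(\eta\rho)$, without opening any further rule. Taking $\eta$ to be a small constant multiple of $\alpha/F$ makes the error at most $\theta$.

We open $|\overline{\mathcal S}|(F/\alpha)^{O(1)}\log(2|\overline{\mathcal S}|/\delta)$ rules. By Step 1, the number of tests is polynomial in this quantity. Lemma A.1 now gives the query bound. □

*Proof of Theorem 2.* Set
$$K_0=\lceil\sqrt{\log N}\rceil,\qquad\alpha_0=\epsilon(6H^2)^{-K_0-1},\qquad\rho_0=2NH^2/\alpha_0,\qquad F=288H^9e^{K_0}/\epsilon^2.$$
Start from any shared policy, which is $(\alpha_0,\rho_0)$-stable. Apply Lemma C.3 $K_0$ times, each with failure probability $\delta/K_0$. Since $F^{K_0}\ge N(6H^2)^{K_0}\cdot48H^7/\epsilon^2$, the final parameters are
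$$\alpha=\frac{\epsilon}{6H^2},\qquad\rho=\frac{\rho_0}{F^{K_0}}\le\frac{\epsilon}{4H^3}.$$
Lemma C.2 bounds the gap by $\epsilon$. In every phase $F/\alpha\le e^{O(\sqrt{\log N})}\epsilon^{-3}$, which gives the query bound. The operation count follows from the counts of rules and tests in Step 3. □

## D LOOKUP NETWORKS

Fix a power of two $n\ge2$, and call the elements of $\{0,\dots,n-1\}^d$ *addresses*.

**Definition D.1.** A *network* has $G$ nodes. Node $v$ has a table $T_v$ from addresses to $\{0,1\}$, and affine forms $L^v_{j,l}$ on $\mathbb R^G$ for $j\in[d]$ and $1\le l<n$. All coefficients, including constant terms, have absolute value at most $W\ge1$. A vector $u\in[0,1]^G$ *selects* address $t$ at $v$ if, for every $j$,
$$L^v_{j,l}(u)\ge1\quad(l\le t_j),\qquad L^v_{j,l}(u)\le-1\quad(l>t_j).$$
It is a *solution* if $u_v=T_v(t)$ whenever $u$ selects $t$ at $v$.

A *threshold node* has all its forms equal to one form $L$, and its table is the indicator of $(n-1,\dots,n-1)$. In a solution its value is $1$ if $L(u)\ge1$, and $0$ if $L(u)\le-1$. The forms $1-2u_1$ and $2u_1+2u_2-3$ implement NOT and AND. Threshold nodes therefore evaluate any Boolean circuit correctly whenever its inputs are Boolean.

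Put $m=d\log_2n$, and identify addresses with $\{0,1\}^m$.

**Lemma D.1** (Lookup from bits)**.** *Given $m$ input nodes and a table $T$, one can add $\mathrm{poly}(m)$ threshold nodes and one node $v$ with table $T$, with the following property. In any solution whose inputs are the bits of an address $t$, we have $u_v=T(t)$. The forms have coefficients $O(m)$ and do not depend on $T$.*

*Proof.* Let $m_0=\log_2n$. By Hoeffding's inequality and a union bound, there is a multiset $\mathcal R$ of $O(m_0^3)$ vectors in $\{0,1\}^{m_0}$ such that
$$\big|\mathbb E_{r\in\mathcal R}(-1)^{r\cdot w}\big|\le\frac1{4m_0}\quad\text{for all nonzero }w\in\{0,1\}^{m_0}.$$
Let $t_j^{\le p}$ be the binary expansion of $t_j$ with all but its $p$ leading bits set to zero. Compute every parity $r\cdot t_j^{\le p}$ by a circuit. For fixed $w$, the quantity
$$\mathbb E_{r\in\mathcal R}(-1)^{r\cdot w}(-1)^{r\cdot t_j^{\le p}}$$
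is affine in these parity bits. It equals $\mathbf 1\{t_j^{\le p}=w\}$ up to an error of $1/(4m_0)$.

The set $\{l,\dots,n-1\}$ is a disjoint union of at most $m_0$ dyadic intervals, each specified by a prefix. Summing over them gives an affine form $S_{j,l}$ within $1/4$ of $\mathbf 1\{t_j\ge l\}$. With $L^v_{j,l}=4S_{j,l}-2$, the solution selects $t$ at $v$. □

Consider a directed Hamiltonian path on $\{0,1\}^m$ that starts at $0$. Call its last vertex the *sink*, and use the conventions $\mathrm{succ}(\text{sink})=\text{sink}$ and $\mathrm{pred}(0)=0$.

**Lemma D.2** (A network that locates the sink)**.** *There is a network with $G,W\le\mathrm{poly}(m)$ whose forms do not depend on the path. Each node is a threshold node or has as its table one bit of $\mathrm{succ}$ or $\mathrm{pred}$. A fixed function of the values of the threshold nodes returns the sink in every solution.*

*Proof.* All norms in this proof are supremum norms.

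**Step 1: equations for a curve.** Let $D=2m+2$, and write a point of $[-2,2]^D$ as $p=(p_1,p_2,w,w')$ with $w,w'\in\mathbb R^m$. Let $[w]$ be the coordinatewise rounding of $w$ to $\{0,1\}^m$. Put $e=1-\max(|p_1|,|p_2|)$, and let $\beta$ be $p_2+1/2$ clipped to $[0,1]$. Define $\nu(p)=(\nu_2,\dots,\nu_D)$ in three cases.

- *Entry.* If $p_1<-3/2$, or if $p_1<0$ and $[w']=0$, put $\nu=(p_2+1,\;w,\;w')$.
- *Left.* If $-3/2\le p_1<0$ and $t'=[w']\ne0$, let $t=\mathrm{pred}(t')$ and put $\nu=(e,\;w-t'-\beta(t-t'),\;w'-t')$.
- *Right.* If $p_1\ge0$, let $t=[w]$ and $t'=\mathrm{succ}(t)$, and put $\nu=(e,\;w-t,\;w'-t-\beta(t'-t))$.

The zero set enters through the face $p_1=-2$ and goes around the square $\{e=0\}$ once per edge of the path.

*Claim.* Suppose $U\subseteq[-2,2]^D$ has diameter at most $1/100$ and contains a point $p^\circ$ with $\|\nu(p^\circ)\|\le1/8$. Then either $\nu$ is $2$-Lipschitz on $U$, or $[w]$ is the sink throughout $U$.

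With $t,t'$ held fixed, each formula is $2$-Lipschitz. So it suffices to find one such formula that equals $\nu$ on $U$.

Suppose first that $|p_1^\circ|>1/100$. Then $p_1$ has constant sign on $U$. The block that is rounded in the formula for $p^\circ$ is within $1/8$ of a vertex, so its rounding is constant on $U$. In the entry case this gives $[w']=0$ on $U$. In the left case, $|e|\le1/8$ at $p^\circ$ also keeps $p_1>-3/2$ on $U$. Thus the same formula applies throughout.

Now suppose that $|p_1^\circ|\le1/100$. Then $p_2^\circ$ is within $1/8$ of $-1$ or of $1$.

- Near $-1$, we have $\beta=0$ and $e=p_2+1$ on $U$. Both blocks round to one vertex $t$ throughout $U$, and every applicable formula reads $(p_2+1,w-t,w'-t)$.
- Near $1$, we have $\beta=1$, and $p^\circ$ is in the left or right case. Its formula reads $(e,w-t,w'-t')$, with $[w]=t$ and $[w']=t'$ throughout $U$. If $t\to t'$ is an edge, then $t'\ne0$ and the left and right formulas agree. Otherwise $t=t'$ is the sink.

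This proves the claim.

Define labels $\lambda_j(p)\in\{0,1\}$ by
$$\lambda_1(p)=\mathbf 1\{\|\nu(p)\|\le1/8\},\qquad\lambda_j(p)=\mathbf 1\{\nu_j(p)<0\}\quad(j\ge2).$$

**Step 2: the network.** Create $D$ variable nodes, representing the point $p$ with $p_j=4u_j-2$. Put $h_0=1/1000$. For each *copy* $c\in\{0,\dots,4D-1\}$, each coordinate $j$ and each integer $0\le g<4000$, add a threshold node with form
$$\frac{10D}{h_0}\Big(p_j+2-\Big(g+\frac c{4D}\Big)h_0\Big).$$
For fixed $j$, at most one of these forms lies in $(-1,1)$. Hence at least $3D$ copies have no such form; call them *good*. In a good copy these nodes are Boolean. Setting $p^c_j=-2+h_0\cdot(\text{number of ones for coordinate }j)$ then gives a grid point with $\|p^c-p\|\le h_0$.

In each copy, compute the labels of $p^c$ by a Boolean circuit of size $\mathrm{poly}(m)$. Use Lemma D.1 for the bits of $\mathrm{succ}([w])$ and $\mathrm{pred}([w'])$. Call the outputs $o_{c,j}$; they are correct in good copies and lie in $[0,1]$ in the others. Finally, make variable node $j$ a threshold node with form $\sum_c(2o_{c,j}-1)$. In every solution:

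$(\ast)$ If $\lambda_j=1$ at all good copies, then $p_j=2$. If $\lambda_j=0$ at all good copies, then $p_j=-2$.

**Step 3: decoding.** Let $U$ consist of $p$ and the good points $p^c$. Its diameter is at most $2h_0$.

Suppose no good copy has $\|\nu\|\le1/8$. Then $p_1=-2$ by $(\ast)$, so the entry formula holds on $U$. If $\nu_j(p)>h_0$ for some $j\ge2$, then $\lambda_j=0$ at all good copies. This forces $p_j=-2$, where $\nu_j<0$, a contradiction. The case $\nu_j(p)<-h_0$ is symmetric. Hence $\|\nu(p^c)\|\le2h_0$ at the good copies, contrary to the supposition.

So some good copy has $\|\nu\|\le1/8$. The formulas then give $p_1<2$ and $|p_j|<2$ for $j\ge2$. By $(\ast)$, each $\nu_j$ takes both a negative and a nonnegative value on the good copies. If $\nu$ were $2$-Lipschitz on $U$, all good copies would have $\|\nu\|\le4h_0$, and $(\ast)$ would force $p_1=2$. By the claim, $[w]$ at $p$ is the sink. □

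## E PROOF OF THE GENERAL-SUM LOWER BOUND

Write $\mathcal C=\{0,\dots,k-1\}$ and $B=|\mathcal B|$. An orbit $v$ is given by its counts $(n_c)_{c\in\mathcal C}$, and a pointed orbit is a pair $(c,v)$. Call $v$ *balanced* if every $n_c\ge N/(2k)$. There are $\Theta(|\overline{\mathcal S}|)$ balanced orbits. Put $\zeta=1/(4k)$.

**Lemma E.1** (Tilted assignment)**.** *Let $v$ be balanced, and let $\sigma\in[-1,1]^N$ have mean $\bar\sigma$. There is a distribution $\mathrm{Tilt}(v,\sigma)$ on the states of $v$, equivariant under permutations of $\sigma$, such that for every $V:\mathcal Z\to\mathbb R$ and every agent $i$,*
$$\mathbb E\,V(z^i(s'))=\sum_c\frac{n_c}NV(c,v)+\zeta(\sigma_i-\bar\sigma)\big(V(1,v)-V(0,v)\big).\tag{8}$$

*Proof.* Start from the $N\times k$ matrix with entries $n_c/N$. In row $i$, add $\zeta(\sigma_i-\bar\sigma)$ to column $1$ and subtract it from column $0$. The result is nonnegative, with row sums $1$ and column sums $n_c$. The transportation polytope is integral, so this matrix gives the marginals of some distribution on $v$. Choose the one of maximum entropy. It is unique and therefore equivariant. □

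**Construction of the game.** Take the network of Lemma D.2. Add one node with zero forms and table identically $1$, and count it in $G$. Put $L^v_{j,0}=1$ and $L^v_{j,n}=-1$ for every node. Move all constant terms onto the added node, so that the forms are linear.

Reserve one balanced orbit as the *pay orbit*. Assign other balanced orbits to the nodes of $J=\Theta(|\overline{\mathcal S}|/G)$ disjoint instances of the network, each with its own path. We identify each node with its orbit. At the pay orbit, agent $i$ receives $\mathbf 1\{s^i=1\}$ and the game moves to the all-zero state. All other rewards are zero, and all unassigned states are absorbing.

Index the $d$ coordinates by pairs $j=(c,b)$ with $c\in\mathcal C$ and $b\ne0$. Given a joint action, let $\hat y_j$ be the fraction of the agents in local state $c$ who play $b$. Put
$$h=\frac1{4Bn},\qquad f_l=\frac1{4B}+lh\quad(0\le l\le n).$$
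Define two partitions of unity on $[0,1]$:

- For $0\le l\le n$, let $\varphi_l=1$ on $[f_l-h/4,\,f_l+h/4]$.
- For $0\le l<n$, let $\chi_l=1$ on $[f_l+h/4,\,f_{l+1}-h/4]$.

In each family, extend the first and last intervals to $0$ and $1$, and interpolate linearly between neighboring intervals. All these functions are $O(n)$-Lipschitz. Set
$$o_v(y)=\sum_tT_v(t)\prod_j\chi_{t_j}(y_j),\qquad L^v_j(y;u)=\sum_{l=0}^n\varphi_l(y_j)L^v_{j,l}(u)=\sum_{v'}\ell^v_{j,v'}(y)\,u_{v'}.$$
The last equality defines the coefficients $\ell^v_{j,v'}(y)\in[-W,W]$. For action $0$, set $\ell^v_{(c,0),v'}=0$.

Let $\eta=c_1/(GW)$ for a small constant $c_1>0$. At node $v$, the next state is drawn as follows.

- With probability $1-\eta$, draw from $\mathrm{Tilt}(\text{pay},\sigma)$ with $\sigma_i=o_v(\hat y)\mathbf 1\{s^i=1\}$.
- With probability $\eta$, choose a uniform node $v'$ of the same instance and draw from $\mathrm{Tilt}(v',\sigma)$ with $\sigma_i=\ell^v_{(s^i,a^i),v'}(\hat y)/W$.

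The game is permutation-symmetric, because $\hat y$ is invariant and $\mathrm{Tilt}$ is equivariant. The paths enter only through $o_v(\hat y)$. Hence each transition row depends on at most $2^d$ entries of one table.

**Lemma E.2** (Equilibria solve the network)**.** *There are positive constants $c_1,c_2,c_3$ such that the following holds whenever $n/\sqrt N\le c_2/(GW)^2$. For a shared policy $\psi$, let $y^v_{(c,b)}$ be the probability of action $b$ at $(c,v)$, and put $u_v=o_v(y^v)$. If $\mathrm{reg}_\psi(c,v)\le c_3/(GW)^2$ for all $c$ and all nodes $v$ of one instance, then $u$ is a solution of that instance.*

*Proof.* The added node has $u_v=1$, so the linear forms take the values of the original affine forms. An agent is paid at most once, so $V_\psi\in[0,1]$. Put $\Delta_v=V_\psi(1,v)-V_\psi(0,v)$; the corresponding difference at the pay orbit is $1$.

Fix a joint action at $v$. By (8), the expected return of an agent in local state $c$ who plays $b$ is
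$$K_v(\hat y)+\gamma\zeta(1-\eta)\,o_v(\hat y)\mathbf 1\{c=1\}+\frac{\gamma\zeta\eta}{GW}\sum_{v'}\ell^v_{(c,b),v'}(\hat y)\,\Delta_{v'}.\tag{9}$$
Here $K_v$ collects the orbit averages and the terms containing $\bar\sigma$, so it does not depend on $(c,b)$. In the two branches of the transition, with $n_c$ the counts of $v$, the mean $\bar\sigma$ equals
$$\frac{n_1}N\,o_v(\hat y)\qquad\text{and}\qquad\sum_{j=(c',b')}\frac{n_{c'}}N\,\hat y_j\,\frac{\ell^v_{j,v'}(\hat y)}W.$$
Thus (9) is $O(n)$-Lipschitz in $\hat y$, with a constant independent of $G$ and $W$.

When one agent's action is fixed and the others follow $\psi$, balance gives $\mathbb E\|\hat y-y^v\|_1=O(N^{-1/2})$. Put $\xi=n/\sqrt N$. Then $Q_\psi((c,v),b)$ equals (9) evaluated at $y^v$, up to $O(\xi)$. The last term of (9) has absolute value at most $\eta$. Averaging over actions therefore gives
$$\Delta_v=\gamma\zeta u_v+O(\eta+\xi)\quad\text{at every node}.$$
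Substitute this into (9). With $\omega=\gamma^2\zeta^2\eta/(GW)$ and $j=(c,b)$,
$$Q_\psi((c,v),b)-Q_\psi((c,v),0)=\omega L^v_j(y^v;u)+O\big(\omega GW(\eta+\xi)+\xi\big).$$
Choose $c_1$, and then $c_2$, small enough that the error is at most $\omega/2$. Choose $c_3$ so that the assumed regret bound is less than $\omega/(8B)$.

Suppose $u$ selects $t$ at $v$. If $y^v_j\ge f_{t_j+1}-h/4$, only forms with $l>t_j$ have positive weight, so $L^v_j\le-1$. Action $b$ is then worse than action $0$ by at least $\omega/2$, and it is played with probability at least $1/(4B)$. This gives regret at least $\omega/(8B)$, which is excluded.

It follows that every $y^v_j<1/(2B)$, so action $0$ has probability at least $1/2$ in every local state. If $y^v_j\le f_{t_j}+h/4$, then $L^v_j\ge1$ and the regret is at least $\omega/4$, which is also excluded. Hence $\chi_{t_j}(y^v_j)=1$ for every $j$, and $u_v=T_v(t)$. □

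**Lemma E.3** (Finding many sinks)**.** *Draw $J$ independent uniform Hamiltonian paths on $M$ vertices, each starting at $0$. A probe reveals the predecessor and successor of one vertex in one path. An algorithm making at most $JM/100$ probes has probability less than $1/4$ of probing the sinks of at least $J/2$ paths.*

*Proof.* Condition on a history with $r$ probes of a given path, none at its sink. The at most $2r$ revealed edges divide the vertices into at least $M-2r$ subpaths. The subpath starting at $0$ comes first, and the order of the others is uniform. The next probe of this path therefore hits the sink with probability at most $1/(M-2r-1)$.

Call a hit *early* if it occurs within the first $M/20$ probes of its path. Each path has an early hit with probability at most $(M/20)/(0.9M)=1/18$. At most $J/5$ paths receive more than $M/20$ probes, so success requires at least $3J/10$ early hits. By Markov's inequality, this has probability at most $5/27$. □

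*Proof of Theorem 3.* For all $n\le N$, Lemma D.2 gives $GW\le(\log N)^{c_4}$ for some constant $c_4$. Let $n$ be the largest power of two not exceeding $c_2\sqrt N(\log N)^{-2c_4}$, so that Lemma E.2 applies. Put $M=n^d$.

Let $\mu$ choose one of the $JG$ node orbits uniformly, and then a uniform state in it. Each agent starts at each pair $(c,v)$ with probability at least $1/(2kJG)$. By (1),
$$\mathrm{NashGap}_\mu(\psi)\ge\frac1{2kJG}\sum_{c,v}\mathrm{reg}_\psi(c,v).$$
Suppose the gap is at most $c_3/(4kG(GW)^2)$, a quantity that is at least $(\log N)^{-O(1)}$. Then at least $J/2$ instances satisfy the hypothesis of Lemma E.2. Threshold nodes have public tables, so their values $u_v$ can be computed from $\psi$ alone. By Lemma D.2, $\psi$ yields one guess per path, and at least half of the guesses are sinks.

Now draw the paths independently and uniformly. A learner using $q$ queries can be simulated with $2^dq$ probes, and $J$ further probes visit its guesses. Since the learner succeeds with probability at least $2/3$, Lemma E.3 gives $2^dq+J>JM/100$. Therefore
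$$q=\Omega(Jn^d)\ge|\overline{\mathcal S}|\,N^{d/2}(\log N)^{-O(1)}.$$
A sufficiently large $c$ covers both logarithmic factors. □

## F THE POTENTIAL LOWER BOUND AND THE PRICE OF TYING

*Proof of Proposition 2.* Give each balanced orbit $v$ an independent uniform hidden action $b_v\in\{0,1\}$. At $v$, rewards are zero and a uniform set of $\lfloor N/(4k)\rfloor$ agents is drawn. Members of this set who played $b_v$ move to local state $1$, and everyone else moves to local state $0$. The resulting state is unbalanced. At every unbalanced state, $r^i=\mathbf 1\{s^i=1\}$ and the next state is all-zero.

Each agent's value depends only on its own policy. Hence $\phi=\sum_ir^i$ is a potential, and it does not depend on the hidden actions. Let $\mu$ choose a uniform balanced orbit and a uniform state in it. For large $N$, agent $1$'s gap is at least $\gamma/(8k)$ times its *error*, the probability that its first action differs from $b_v$.

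Suppose at most half of the balanced orbits are queried. Given the transcript, the other hidden actions are independent and uniform. The errors for any assignment to them and for its complement sum to at least $1/2$. With probability at least $1/2$, the error is therefore at least $1/4$ and the gap is at least $\gamma/(32k)$. □

*Proof of Corollary 2.* Take the games and the accuracy of Theorem 3, and let $T_0=O(\log\log N)$ be as in Proposition 1. Add $T_0+1$ agents and two local states, *token* and *idle*. Call a state *regular* if one agent holds the token, $T_0$ agents are idle, and the other $N$ have local states in $\mathcal C$.

At a regular state, those $N$ agents play the original game. The remaining agents, the *timekeepers*, earn nothing. The token passes to a uniform timekeeper among those playing action $1$, or stays in place if there is none, and all other timekeepers become idle. Irregular states are absorbing with zero rewards. The resulting game is permutation-symmetric. Start agents $1,\dots,N$ from the original $\mu$, give the token to agent $N+1$, and make the rest idle. A query to either game can be simulated with at most one query to the other.

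Under a shared policy, the identity of the token holder does not affect the pointed orbits of the first $N$ agents. These agents therefore follow a shared policy of the original game, with the same deviation gains. By Theorem 3, finding one requires $|\overline{\mathcal S}|N^{d/2}/\mathrm{polylog}\,N$ queries, where $\overline{\mathcal S}$ and $d$ refer to the original game.

An unrestricted stationary policy can use that identity. When agent $N+1+t$ holds the token, with $t<T_0$, let agent $N+2+t$ be the only timekeeper to play $1$. Let the first $N$ agents follow the table $\psi_t$ of Proposition 1. Timekeepers gain nothing by deviating, and the other agents cannot affect the token. The policy is therefore $\epsilon$-Nash from the given initial distribution, and it is found with $|\overline{\mathcal S}|N^{(d-1)/2}\,\mathrm{polylog}\,N$ queries. □
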